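# Near-linear hardness of generalized set covering with polynomially many sets, under the randomized Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized set covering problem of Chen and Ding, each set carries a set of cost elements, and a subfamily pays for the union of its cost sets. With unit weights, their greedy algorithm has a ratio that is linear in the size of the ground set $S$. We show that this ratio is nearly optimal among all efficient algorithms, even on instances whose entire length is polynomial in $|S|$. We assume that, for some $\delta>0$, 3SAT with $n$ clauses has no randomized algorithm with running time $2^{O(n^{1/2+\delta})}$. This follows from the randomized Satisfiability Hypothesis. Then for every $\varepsilon>0$ there is a constant $C$ such that no polynomial time algorithm achieves the ratio $|S|^{1-\varepsilon}$ on instances with at most $|S|^C$ sets. The same holds for covering any fixed positive fraction of $S$.

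**Keywords:** Set cover, Greedy algorithm, Hardness of approximation.

## 1 Introduction

This paper asks whether any efficient algorithm can do much better than the greedy algorithm of Chen and Ding [7] for the generalized set covering problem. Theorem 1 gives a negative answer under a worst-case assumption on 3SAT. It follows from a reduction that is described in Section 2 and summarized in Theorem 2.

We use the notation of [7]. Let $\mathcal S=(S_i)$ and $\mathcal W=(W_i)$ be indexed families of subsets of finite sets $S$ and $W$. Let $d$ and $c$ be nonnegative weights on $S$ and $W$, extended additively to subsets. For a subfamily $\mathcal A$ of $\mathcal S$, write $\overline{\mathcal A}$ for its union and $\mathcal W(\mathcal A)$ for the union of the corresponding sets $W_i$. The *cost* of $\mathcal A$ is $c(\mathcal W(\mathcal A))$.

**Generalized set covering problem (GSCP):** *Given these data and $\lambda\in[0,1]$, minimize the cost of $\mathcal A$ subject to $d(\overline{\mathcal A})\ge\lambda d(\overline{\mathcal S})$.*

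For $d\equiv1$, the greedy algorithm of [7] has ratio at most $1+\lambda|S|$, and at most $|S|$ when $\lambda=1$. Chen and Ding contrast this with the logarithmic ratio for classical set covering, and they prove that their analysis is tight. Their examples leave open whether the linear loss comes from the algorithm or from the problem.

The case of unit weights and $\lambda=1$ is the *red-blue set cover problem* [6]. Dinur and Safra [11] proved that it is NP-hard to approximate within $2^{(\log N)^{1-o(1)}}$, where $N$ is the input length. Chlamtáč, Makarychev and Vakilian [9] obtained the ratio $|\mathcal S|^{1/3}$, up to logarithmic factors. Polynomial lower bounds follow from the Hypergraph Dense versus Random conjecture [8, 9], which is an average-case assumption about planted instances. For the related problem of binary constraint satisfaction, Dinur and Manurangsi [10] derived from the Exponential Time Hypothesis a hardness factor that is nearly linear in the number of variables. Their alphabets are superpolynomial in that number.

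We want a nearly linear lower bound in which no part of the instance is superpolynomial in $|S|$. Call an instance *$C$-small* if $d\equiv1$, $c\equiv1$, the two families have unions $S$ and $W$, and
$$|\mathcal S|\le|S|^C,\qquad |S_i|=1,\qquad |W_i|\le(\log|S|)^C\quad\text{for all }i.$$
On such instances the factor of [11] is only $|S|^{o(1)}$. Our assumption is the following.

**Hypothesis (H).** *For some $\delta>0$, no bounded-error randomized algorithm decides 3SAT with $n$ clauses in time $2^{O(n^{1/2+\delta})}$.*

The randomized form of the Satisfiability Hypothesis [20, 16] excludes every exponent below $1$, and so it implies (H). It is consistent with the recent refutation of the Exponential Time Hypothesis (see [16]).

**Theorem 1.** *Assume* (H). *For every $\varepsilon>0$ there is a constant $C$ such that, for every fixed $\lambda\in(0,1]$, no randomized polynomial time algorithm approximates GSCP on $C$-small instances within a factor of $|S|^{1-\varepsilon}$.*

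**Remark 1.** A polynomial time algorithm may depend on $C$. Thus, under (H), there is no $\varepsilon>0$ for which the ratio $|S|^{1-\varepsilon}$ can be achieved under every polynomial bound on the number of sets.

The reduction itself needs no assumption.

**Theorem 2.** *For all $\varepsilon,\delta>0$ there are a constant $C$ and a randomized algorithm with the following properties. Given a 3SAT formula $\Phi$ with $n$ clauses, $n$ sufficiently large, it runs in time $2^{O(n^{1/2+\delta})}$ and outputs a $C$-small instance with $|S|\ge n$.*

(i) *If $\Phi$ is satisfiable, then some cover of $S$ has cost at most $|S|^\varepsilon$.*

(ii) *If $\Phi$ is unsatisfiable, then, with probability $1-o(1)$, every subfamily $\mathcal A$ has cost at least $|\overline{\mathcal A}|/C$.*

**Remark 2.** Part (ii) applies to subfamilies of every size. So, under (H), it is hard to tell whether the whole ground set can be covered at cost $|S|^\varepsilon$, or whether this budget covers at most $C|S|^\varepsilon$ points.

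The proof encodes an assignment as a bounded number of matrices of order about $n^{1/2+\delta}$. Each set records their action on a bounded number of vectors. A cheap subfamily yields a small subspace, by the polynomial Freiman–Ruzsa theorem [13]. We then show that the subspace yields a satisfying assignment, even if its dimension exceeds the intended one by an arbitrarily large constant factor. Allowing this factor is what gives the exponent $1-\varepsilon$.

Several steps adapt known ideas. We use additive combinatorics to test linearity as in [19], conditioning to remove correlations as in [2], and a passage to an invariant subgroup in the spirit of [5]. Hankel matrices go back to [12], and gaps in matrix rank are studied in [15]. Errors are removed by a low degree multiplier as in [17]. Claim 6 is motivated by the propagation of poles in difference equations [1], and Claim 8 uses a variant of the folded Wronskian [14]. The final sampling follows [21].

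Section 2 gives the reduction and treats satisfiable formulas. Section 3 proves the two theorems, and Section 4 lists some questions that remain.

## 2 The reduction

Fix an integer $w\ge\max\{2,2/\varepsilon\}$. Choose a small $\eta>0$ and a large integer $m$ such that, with $r=m+1+2w$,
$$(1/2+\eta)\,r/m<1/2+\delta .$$
Let $K_0=\lceil n^{(1/2+\eta)/m}\rceil$. Let $F$ be the smallest field of characteristic two for which $p=|F|-1\ge K_0\log n$, and let $\omega$ generate $F^*$. Constants may depend on $w,\eta,m$.

**The algebra.** Let $\mathbb T$ be the $F$-algebra of Laurent polynomials in *generators* $X_l,Z_l$ $(0\le l<r)$, where $Z_lX_l=\omega X_lZ_l$ and generators with different indices commute. We call $X_l,Z_l$ the *pair* $l$, and each is the *partner* of the other. The *degree* of an element is the largest absolute value of an exponent in it.

Leading monomials show that $\mathbb T$ has no zero divisors. It is free of rank $p^{2r}$ over the central subalgebra generated by the $X_l^{\pm p}$ and $Z_l^{\pm p}$. Hence it lies in a skew field $\mathbb D$ of dimension $p^{2r}$ over a central subfield $\mathbb K$.

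Let $t=p^r$, and let $V=F^t$ have basis $e_i$, $i\in\mathbb Z_p^r$. Define a representation $\rho$ by
$$\rho(X_l)e_i=e_{i+1_l},\qquad \rho(Z_l)e_i=\omega^{i_l}e_i,$$
where $1_l$ is the $l$-th unit vector. Each generator is diagonalizable. It moves the eigenspaces of its partner by one step and preserves those of all other generators. The $p^{2r}$ monomials of degree less than $p/2$ are eigenvectors for conjugation by the generators, with distinct systems of eigenvalues. So their images form a basis of $\operatorname{End}(V)$.

For each $J$, divide $\{0,\dots,p-1\}$ into $J$ intervals of nearly equal lengths. A *cut of order $J$* is the projection onto those eigenspaces of one generator whose eigenvalues $\omega^i$ have $i$ in one of these intervals. Only eigenspaces near the two ends of the interval contribute to a commutator with a cut $P$. Therefore
$$\operatorname{rank}(P\rho(a)-\rho(a)P)\le 4t\deg(a)/p. \tag{1}$$

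Let $\mathbb T'$ be the subalgebra on the pairs $1,\dots,m$.

**Lemma.** *There is a finite system of noncommutative polynomial equations, depending only on $\eta$ and $m$, with the following properties. Some of its letters are constants. Their values lie in $\mathbb T'$, have degree $O(K_0)$, and are computable from $\Phi$ in polynomial time. If $\Phi$ is satisfiable, the system has a solution in $\mathbb T'$ of degree $O(K_0)$. If it has a solution in $\mathbb T'\otimes_FF'$ for some field $F'\supseteq F$, then $\Phi$ is satisfiable.*

*Proof.* We pass from vectors to matrices, and then to $\mathbb T'$.

By Behrend [3], $\{1,\dots,q_0\}$ has a subset $B$ of size $q_0^{1-o(1)}$ with no three-term arithmetic progression. So we can fix $q=3q_0$ and a power of two $d_0$ with $4\le d_0\le q_0|B|$ and $q\le d_0^{(1+\eta)/2}$. Index the coordinates of $F^{d_0}$ by distinct pairs $(i,j)$ with $1\le i\le q_0$ and $j\in B$.

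As in [18], let $\alpha_1(x)$ and $\alpha_2(x)$ be the $q\times q$ matrices with $x_{ij}$ in positions $(i,i+j)$ and $(i+j,i+2j)$, respectively, and zeros elsewhere. Let $\alpha_3$ read the entries $(i,i+2j)$. The choice of $B$ gives
$$\alpha_3(\alpha_1(x)\alpha_2(y))=x\circ y,$$
where $\circ$ is the entrywise product. Let $\beta$ be a left inverse of $\alpha_1$.

Let $k$ be least with $d_0^k\ge4n$. By repeating literals and clauses, assume that $\Phi$ has $d_0^k/4$ clauses of four literals each. Index the occurrences by binary strings whose first two bits give the position within a clause. For a vector $x$ indexed by these strings, let $\mathrm{fl}_i\,x$ be the result of flipping bit $i$ of the index. Let $x^*$ list the value, $0$ or $1$, that makes each literal true. Put
$$y=(x+x^*)\circ\mathrm{fl}_1(x+x^*).$$
We require that $y\circ\mathrm{fl}_2\,y=0$, and that $x$ be fixed by a permutation that cycles through the occurrences of each variable. Over any field $F'\supseteq F$, these conditions can be met if and only if $\Phi$ is satisfiable.

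By Beneš [4], a permutation of the binary strings of length $\ell$ is a product of $2\ell-1$ permutations, each of which swaps some pairs of strings that differ in one specified bit. Each factor acts as $x\mapsto x+\mu\circ(x+\mathrm{fl}_i\,x)$, for a computable $0$–$1$ vector $\mu$. Thus our conditions say that two outputs of a program with $O(\log n)$ sums, entrywise products and flips are zero. Each intermediate vector is used a bounded number of times.

Represent $x$ by the matrix $\alpha_1^{\otimes k}(x)$. An arbitrary input matrix is brought to this form by $(\alpha_1\beta)^{\otimes k}$. A flip is a linear map on one tensor factor. The entrywise product becomes
$$(M,M')\mapsto(\alpha_1\alpha_3)^{\otimes k}\big(M\cdot(\alpha_2\beta)^{\otimes k}(M')\big).$$
A linear map on one tensor factor has the form $M\mapsto\sum_{i\le q^4}A_iMB_i$. We therefore obtain a program with matrices $M_1,\dots,M_L$, where $L=O(\log^2n)$, the input is $M_1$, and for $j>1$,
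$$M_j=\epsilon_jM_{a(j)}M_{b(j)}+\sum_{i\le q^4}A_{ji}M_{a(j)}B_{ji}+\epsilon'_jM_{b(j)}+C_j .$$
Here $\epsilon_j,\epsilon'_j\in\{0,1\}$, and the maps $a,b$ have bounded fibres.

Put $M=\bigoplus_jM_j$. A matrix has this block diagonal form exactly when it commutes with a fixed matrix that has a different scalar on each block. The matrix $\bigoplus_jM_{a(j)}$ is a bounded sum of terms $NMN^{\mathsf T}$ with $N$ a partial permutation matrix, and likewise for $b$. So the program and its output conditions become three equations of a fixed form in one unknown matrix $M$. Its order is $Lq^k\le K_0^m$. We enlarge the order to $K_0^m$ by padding the constants with zeros and multiplying $M$ on both sides by the projection onto the old coordinates.

Now represent $\mathbb T'$ by matrices indexed by $\mathbb Z_p^m$, as above, and let $I=\{0,\dots,K_0-1\}^m$. Call an element *triangular* if its rows in $I$ vanish outside the columns in $I$. Taking the $I\times I$ corner is a homomorphism on triangular elements.

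If $\sum_ja_j(Z)X^j$ has degree less than $p/2$, its entry in position $(i,i-j)$ is $a_j(\omega^{i_1},\dots,\omega^{i_m})$. By interpolation, every $I\times I$ matrix is the corner of a triangular element of degree less than $K_0$. Lift all constant matrices in this way.

Put $N_l=\prod_{0\le i<K_0}(Z_l-\omega^i)$. Every sum $\sum_lN_lq_l$ has zero rows in $I$. Conversely, an element of degree $D<p/2$ with zero rows in $I$ is such a sum, with $\deg q_l\le D$. To see this, clear the negative exponents of each $a_j$ and divide by the $N_l$. The remainder has degree less than $K_0$ and vanishes on a grid of side $K_0$, so it is zero.

Our system has an unknown $f$ in place of $M$. It says that each $fN_l$, and the difference of the two sides of each lifted equation, is a sum of the above kind, with new unknowns as quotients. A lift of a solution $M$ solves it in degree $O(K_0)$. In any solution over $F'$, the conditions on $fN_l$ make $f$ triangular, and its corner solves the matrix equations. ∎

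**The full system.** We call the letters of the Lemma *basic*, and we add further letters. Each letter has a *level* between $0$ and $w$. Some letters are *pinned*, which means that they have a prescribed value in $\mathbb T$.

The basic letters have level $0$, and the constants among them are pinned. All $X_l^{\pm1},Z_l^{\pm1}$ are pinned letters. The pairs $0,\dots,m$ have level $0$. For $1\le j\le w$, the pairs $m+2j-1$ and $m+2j$ have level $j$.

For $1\le l\le m$, the elements $\xi_l=X_{l-1}^{-1}X_l$ and $\zeta_l=Z_{l-1}Z_l$ commute. Each $a\in\mathbb T$ is uniquely a sum $\sum a_{ij}\xi_l^i\zeta_l^j$ with the $a_{ij}$ free of pair $l$. Hence $\theta_l(a)=\sum a_{ij}$ is the only element free of pair $l$ for which
$$\theta_l(a)-a\in\mathbb T(\xi_l-1)+\mathbb T(\zeta_l-1). \tag{2}$$
The two quotients can be taken of degree $O(\deg a)$.

On elements free of pair $l-1$, the map $\theta_l$ replaces $X_l^iZ_l^j$ by $Z_{l-1}^{-j}X_{l-1}^i$. This substitution is an anti-isomorphism from the algebra of pair $l$ to that of pair $l-1$. Consequently $\theta=\theta_m\cdots\theta_1$ is injective on $\mathbb T'$ and reverses products there.

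The first three groups of relations are as follows.

(R1) The defining relations of $\mathbb T$ hold among the letters $X_l^{\pm1},Z_l^{\pm1}$.

(R2) The equations of the Lemma hold, and every basic letter commutes with pair $0$.

(R3) Let $f,f'$ be basic letters and $s\in\{0,\dots,w^2-1\}^{2m}$. Let $f'_s$ be the word obtained by conjugating $f'$ by the monomial of $\mathbb T'$ with exponent vector $s$. For each word $u\in\{f,f'_s,ff'_s\}$ put $u^{(0)}=u$. For $1\le l\le m$, introduce new letters $u^{(l)},q_{u,l},q'_{u,l}$ of level $0$. Require that $u^{(l)}$ commute with pair $l$, and that
$$u^{(l)}-u^{(l-1)}=q_{u,l}(\xi_l-1)+q'_{u,l}(\zeta_l-1),\qquad (ff'_s)^{(m)}=(f'_s)^{(m)}f^{(m)}.$$

By (2), the solution given by the Lemma for a satisfiable formula extends to a solution of (R1)–(R3) of degree at most $K$, where $K$ is a fixed multiple of $K_0$. Put
$$\Pi(y)=y^{-K}\prod_{|k|\le K}(y-\omega^k).$$

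(R4) For $1\le j\le w$, put $l=m+2j-1$ and $l'=m+2j$. Introduce letters $\Pi_l,\Pi_{l'}$ of level $j$, pinned to $\Pi(X_l),\Pi(X_{l'})$. For every letter $f$ of level $0$ and every generator $U$ of level $0$, introduce letters $g,g'$ of level $j$. Require that $g$ commute with pair $l'$, and that
$$UgU^{-1}-X_l\,g=\Pi_lf,\qquad Z_l\,g'Z_l^{-1}-X_{l'}\,g'=\Pi_{l'}\,g .$$

(R5) Every pinned letter commutes with all letters of lower level.

The number of letters and the lengths of the relations do not depend on $\Phi$. In Section 3, (R4) will force a solution to consist of polynomials, and (R3) will force their coefficients to commute.

The reduction uses two further constants $\nu$ and $R$, which are chosen in Section 3.

**The Reduction.**

*Step 0. Linearize.* Let $\Lambda$ be the space of all families $z=(z_u)$ of vectors in $V$, indexed by the words of length at most $2\nu$, that satisfy the following conditions whenever all the indices exist.

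- $z_{fu}=\rho(\bar f)z_u$ for each pinned letter $f$ with value $\bar f$.
- $\sum_i\mu_iz_{uu_iv}=0$ for each relation $\sum_i\mu_iu_i=0$ and all words $u,v$.

Put $\pi(z)=z_\varnothing$. If $\pi(\Lambda)\ne V$, output $n$ distinct singletons with disjoint one-element cost sets, and stop.

*Step 1. Define the cost elements.* Let $G$ be the space of families of vectors in $V$ indexed by the words of length at most $\nu$. Let $\mathcal L$ be the $F$-span of the maps
$$\Lambda\to G,\qquad z\mapsto(P_1\cdots P_i\,z_{uv})_u, \tag{3}$$
where $|v|\le\nu$, $0\le i\le\nu$, and the $P_j$ are cuts of order at most $\nu$. For $\mathbf z=(z^1,\dots,z^R)\in\Lambda^R$, put
$$W_{\mathbf z}=\{L_1z^1+\dots+L_Rz^R: L_1,\dots,L_R\in\mathcal L\}.$$

*Step 2. Sample.* Let $S$ have $|V|^w$ points. Give each point an independent uniform label in $V^R$. For each point and each $\mathbf z$ such that $(\pi z^1,\dots,\pi z^R)$ is its label, create a set consisting of that point, with cost set $W_{\mathbf z}$.

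There is a constant $Q$, depending on $\nu$ but not on $R$, such that $\dim\mathcal L\le Q$ and $\dim\Lambda,\dim G\le Qt$. For a subspace $\Lambda_0$, write $\mathcal L(\Lambda_0)=\sum_{L\in\mathcal L}L(\Lambda_0)$.

**Proposition.** *For fixed $\nu,R$ and large $n$, the reduction runs in time $2^{O(n^{1/2+\delta})}$ and outputs a $C$-small instance, for a constant $C$. If $\Phi$ is satisfiable, there is a cover of cost at most $|V|^2\le|S|^\varepsilon$.*

*Proof.* There are at most $|V|^{w+QR}$ sets, and $|W_{\mathbf z}|\le|F|^{QR}\le(\log|V|)^{QR}$. The running time is polynomial in $|V|$, and $\log|V|=O(n^{1/2+\delta})$.

Suppose that $\Phi$ is satisfiable, and take a solution of (R1)–(R3) of degree at most $K$. In (R4), write $f=\sum_{|k|\le K}f_k$ with $Uf_kU^{-1}=\omega^kf_k$, and set
$$g=\sum_{|k|\le K}\frac{\Pi(X_l)}{\omega^k-X_l}\,f_k .$$
This element lies in $\mathbb T$ and has degree at most $K$. Obtain $g'$ from $g$ in the same way. All the relations now hold.

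Evaluate each word at this solution. Then $\Lambda_0=\{(\rho(u)x)_u:x\in V\}$ is a subspace of $\Lambda$ with $\pi(\Lambda_0)=V$. The maps (3) with $i=0$ send it into the $t$-dimensional space $\{(\rho(u)x)_{|u|\le\nu}:x\in V\}$. By (1), and since $K=o(p)$, the other maps add only $o(t)$ dimensions. So $\dim\mathcal L(\Lambda_0)\le2t$, and the sets with $\mathbf z\in\Lambda_0^R$ form the required cover. ∎

## 3 Proofs of the theorems

We begin with Theorem 2. We need two results of Gowers, Green, Manners and Tao [13, Theorem 1.8 and Lemma A.2]. For random variables $A,B$ in a finite vector space over $\mathbb F_2$, let
$$\mathrm d[A;B]=\mathbf H(A'+B')-\tfrac12\mathbf H(A)-\tfrac12\mathbf H(B),$$
where $A',B'$ are independent copies and $\mathbf H$ is entropy.

- There is a subgroup $H$ whose uniform distribution $U_H$ satisfies $\mathrm d[A;U_H]\le6\,\mathrm d[A;B]$.
- The average of $\mathrm d[A;B]$ after conditioning on the value of $A+B$ is at most $3\,\mathbf I(A;B)+2\mathbf H(A+B)-\mathbf H(A)-\mathbf H(B)$.

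We have $\mathrm d[A;U_H]=\mathbf H(A\bmod H)+\frac12(\log|H|-\mathbf H(A))$ and $\mathbf H(A)\le\mathbf H(A\bmod H)+\log|H|$. Hence both $\mathbf H(A\bmod H)$ and $\log|H|-\mathbf H(A)$ are at most $2\,\mathrm d[A;U_H]$.

*Proof of Theorem 2.* In view of the Proposition, only (ii) remains. We divide its proof into claims. Call an $F$-subspace $\Lambda_0\subseteq\Lambda$ *thin* if
$$\dim\pi(\Lambda_0)\ge t/2\qquad\text{and}\qquad\dim\mathcal L(\Lambda_0)\le(w+\tfrac12)t .$$
Say that $\Gamma\subseteq G$ *serves* a label if $W_{\mathbf z}\subseteq\Gamma$ for some $\mathbf z$ with that label.

**Claim 1.** *For every $\nu$ there is an $R$ with the following property. If a set $\Gamma$ with $|\Gamma|\le|V|^w$ serves at least a fraction $|V|^{-w-1}$ of all labels, then $\Lambda$ has a thin subspace.*

All logarithms in this claim have base $|V|$. Let $\gamma>0$ be small in terms of $w$ and $Q$, and put $b=2^{\lceil w/\gamma\rceil}+1$. Choose a served label uniformly, take a corresponding $\mathbf z$, and permute its components at random. The variables $z^1,\dots,z^R$ are exchangeable, and $\mathbf H(\pi z^1,\dots,\pi z^R)\ge R-w-1$. Every sum $\sum L_iz^i$ has entropy at most $w$.

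The numbers $h_j=\mathbf H(z^{j+1}\mid z^1,\dots,z^j)$ are nonincreasing and lie in $[0,Q]$. So $h_j-h_{j+b}\le\gamma/b$ for some $j\le b\lceil bQ/\gamma\rceil$. Let $Y=(z^1,\dots,z^j)$, and let $y_1,\dots,y_b$ be the next $b$ variables. Then
$$\sum_i\mathbf H(y_i\mid Y)-\mathbf H(y_1,\dots,y_b\mid Y)\le\gamma .$$
Thus, given $Y$, any two disjoint groups of the $y_i$ have mutual information at most $\gamma$. Also $(R-j)\mathbf H(\pi y_1\mid Y)\ge R-w-1-jQ$. For large $R$ this gives $\mathbf H(\pi y_1\mid Y)\ge1-\gamma$.

Let $s_i$ be the maximum of $\mathbf H(L_1y_1+\dots+L_iy_i\mid Y)$ over $L_1,\dots,L_i\in\mathcal L$. These numbers are nondecreasing and at most $w$. Hence $s_{2i}\le s_i+\gamma$ for some power of two $i$ with $2i<b$. Let $A$ be a sum that attains $s_i$. Let $B$ be the same sum formed from $y_{i+1},\dots,y_{2i}$, and let $y=y_{2i+1}$. Given $Y$, both $A$ and $B$ have entropy $s_i$, while $A+B$ and each $A+Ly$ have entropy at most $s_i+\gamma$.

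Put $Y'=(Y,A+B)$. The second quoted result bounds the average of $\mathrm d[A;B]$ given $Y'$ by $5\gamma$. The first then gives an additive subgroup $H\subseteq G$, depending on $Y'$, with
$$\mathbf H(A\bmod H\mid Y')\le60\gamma,\qquad \mathbf E\log|H|\le w+60\gamma .$$
Moreover,
$$\mathbf H(A\mid y,Y')=\mathbf H(A,B\mid y,Y)-\mathbf H(A+B\mid y,Y)\ge s_i-3\gamma .$$
Reveal $A+Ly$ first modulo $H$ and then completely. This shows that
$$\mathbf H(A+Ly\mid Y')\ge\mathbf H(Ly\bmod H\mid Y')+\mathbf H(A\mid y,Y')-2\mathbf H(A\bmod H\mid Y').$$
So $\mathbf H(Ly\bmod H\mid Y')\le124\gamma$ for every $L\in\mathcal L$. We also have $\mathbf H(\pi y\mid Y')\ge1-2\gamma$.

Fix a basis $\mathcal B$ of $\mathcal L$. For a given value of $Y'$, and with entropies conditioned on that value, define on additive subgroups $N\subseteq G$
$$\psi(N)=\log|N|+(2w+1)\Big(1-\mathbf H(\pi y)+\frac1p\sum_{L\in\mathcal B}\sum_{\mu\in F^*}\mathbf H(\mu Ly\bmod N)\Big).$$
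The average of $\psi(H)$ is at most $w+60\gamma+(2w+1)(124Q+2)\gamma\le w+\frac12$. Fix a value of $Y'$ for which $\psi(H)\le w+\frac12$.

Entropy is submodular and $\log|N|$ is modular, so
$$\psi(N+N')+\psi(N\cap N')\le\psi(N)+\psi(N').$$
Therefore the sum $N$ of all minimizers of $\psi$ is a minimizer. Since $\psi$ is invariant under $F^*$, this $N$ is an $F$-subspace. It follows that $\log|N|\le w+\frac12$ and
$$1-\mathbf H(\pi y)+\sum_{L\in\mathcal B}\mathbf H(Ly\bmod N)\le\tfrac12 .$$
Let $\Lambda_0=\{z:Lz\in N\text{ for all }L\in\mathcal B\}$. Then $\mathcal L(\Lambda_0)\subseteq N$, and
$$\log|\pi(\Lambda_0)|\ge\mathbf H(\pi y)-\mathbf H(y\bmod\Lambda_0)\ge\tfrac12 .$$
So $\Lambda_0$ is thin, and Claim 1 holds.

Our next goal is the following statement.

$(*)$ *For some $\nu$, no unsatisfiable formula with at least $\nu$ clauses has a thin subspace.*

Suppose that $(*)$ fails. For each $\nu$, choose an unsatisfiable formula with at least $\nu$ clauses and a thin subspace $\Lambda_0$. All our objects are now sequences indexed by $\nu$. Fix a nonprincipal ultrafilter. Limits and the symbol $o(\cdot)$ refer to it, and we identify sequences that agree for almost all $\nu$. Let $\mathbb T^\circ$ be the ring of sequences in $\mathbb T$ of degree $o(p)$. It has no zero divisors, and it contains all pinned values.

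**Claim 2.** (a) *If $E\subseteq V$ has dimension $o(t)$, then $\rho(a)E=0$ for some nonzero $a\in\mathbb T^\circ$.*

(b) *If $a\in\mathbb T^\circ$ is nonzero, then $\ker\rho(a)$ has dimension $o(t)$.*

(c) *The fractions $a^{-1}b$, with $a,b\in\mathbb T^\circ$ and $a\neq0$, form a skew field $\mathbb D^\circ$.*

In (a) there are $t\dim E=o(p^{2r})$ linear conditions, and an element of degree $D$ has $(2D+1)^{2r}$ coefficients. So some $D=o(p)$ suffices.

For (b) we prove a more general bound. Let $I\subseteq\mathbb Z^r$ be a box with sides between $s$ and $s'$, and let $V_I$ be spanned by the $e_k$ with $k\in I$. Let $a=\sum_iX^ia_i(Z)\ne0$. Suppose that the exponent of each $X_l$ ranges over at most $p-s'$ consecutive integers, and that of each $Z_l$ over at most $B$. Then
$$\dim(V_I\cap\ker\rho(a))\le(rB/s)\dim V_I . \tag{4}$$
Indeed, let $i$ be lexicographically largest with $a_i\ne0$, and let $k$ be the leading index of a nonzero $v\in V_I$. No two possible indices of $\rho(a)v$ coincide modulo $p$. So its coefficient at $e_{i+k}$ is $a_i(\omega^k)v_k$, where $\omega^k=(\omega^{k_l})_l$. The leading indices of kernel vectors therefore give zeros of $a_i$, and (4) follows from the Schwartz–Zippel bound. Taking $s=s'=p-2\deg a-1$ gives (b).

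For (c), let $a\ne0$ and $b$ have degree at most $D$. Pairs $(a',b')$ of degree at most $4rD$ have $2(8rD+1)^{2r}$ coefficients, which exceeds $(8rD+2D+1)^{2r}$. So $a'b=b'a$ has a nonzero solution, and necessarily $a'\ne0$. This is the left Ore condition for $\mathbb T^\circ$, and Claim 2 follows.

Let $k$ be fixed, and let cuts act on $V^k$ coordinatewise. Call a subspace $H\subseteq V^k$ *stable* if $\dim(H+PH)=\dim H+o(t)$ for each cut $P$ of each fixed order. The same estimate then holds when we add the images of $H$ under any fixed finite set of products of cuts.

**Claim 3.** *A stable subspace $H\subseteq V$ has dimension $o(t)$ or $t-o(t)$.*

Suppose that $\dim H/t\to\alpha\in(0,1)$. Fix $J$ with $((J-1)/(J+1))^r>\alpha$, and fix $J'>rJ^2/\alpha$.

The cuts of order $J'$ of the generators $X_l$ split $V$ into $(J')^r$ cells. Let $H'$ be the sum of the projections of $H$ onto these cells. Then $H\subseteq H'$ and $\dim H'=\alpha t+o(t)$.

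Consider elements $a$ whose $X$-exponents lie in $[0,p-\lceil p/J\rceil)$ and whose $Z$-exponents lie in $[0,J\lceil p/J'\rceil)$. They have
$$(1+o(1))\,t\,\big((J-1)p/J'\big)^r$$
coefficients. They all map a given cell into one space of dimension at most $((J+1)\lceil p/J'\rceil)^r$. Hence $\rho(a)H'=0$ imposes at most
$$(\alpha+o(1))\,t\,\big((J+1)p/J'\big)^r$$
conditions. By the choice of $J$, some nonzero $a$ annihilates $H$.

Now split $V$ into the cells $V_I$ given by the cuts of order $J$ of the generators $Z_l$. Stability gives $\sum_I\dim(H\cap V_I)=\alpha t+o(t)$. By (4), this sum is at most $(rJ^2/J'+o(1))t$. This contradicts the choice of $J'$, and so Claim 3 holds.

**Claim 4.** *If $H\subseteq V^{w+1}$ is stable and $\dim H\le(w+\frac12)t$, then there are $a_1,\dots,a_{w+1}\in\mathbb T^\circ$, not all zero, with $\sum_i\rho(a_i)y_i=0$ for all $y\in H$.*

Let $H_i$ be the projection of $H$ onto the first $i$ coordinates, and let $E_i=\{y\in V:(0,\dots,0,y)\in H_i\}$. These spaces are stable, and $\sum_i\dim E_i=\dim H$. By Claim 3, there is a least $i$ with $\dim E_i=o(t)$, and $H_{i-1}$ has codimension $o(t)$ in $V^{i-1}$.

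So $H_i$ differs by $o(t)$ dimensions from the graph of a linear map
$$(y_1,\dots,y_{i-1})\mapsto\sum_{j<i}A_jy_j .$$
This graph is stable. Hence the commutator of each $A_j$ with each cut of fixed order has rank $o(t)$.

For a generator $U$, let $A_{j,U}=\sum_PPA_jP$, summed over the cuts of order $J$ of $U$. For every fixed $J$, the matrices $A_j-A_{j,U}$ have rank $o(t)$. This remains true if $J$ tends to infinity slowly enough. By Claim 2(a), one nonzero $a\in\mathbb T^\circ$ annihilates the images of all these matrices, as well as all vectors $y_i-\sum_{j<i}A_jy_j$ with $y\in H$.

Then $\rho(a)A_j=\rho(a)A_{j,U}$ moves the eigenspaces of $U$ by at most $\deg a+\lceil p/J\rceil=o(p)$ steps, for every $U$. Expanding in the monomial basis, we find that $\rho(a)A_j=\rho(b_j)$ with $b_j\in\mathbb T^\circ$. The identity $\rho(a)y_i=\sum_{j<i}\rho(b_j)y_j$ proves Claim 4.

**Claim 5.** *There are $j,w'\in\{1,\dots,w\}$ and $w'\times w'$ matrices $\phi(f)$ over $\mathbb D^\circ$, defined for all pinned letters and all letters of level at most $j$, with the following properties.*

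(a) *They satisfy all the relations among these letters.*

(b) *If $f$ is pinned and has level at least $j$, then $\phi(f)$ is the scalar matrix with entry $\bar f$.*

(c) *If $f$ is pinned, then $e\,\phi(f)=\bar fe$, where $e=(1,0,\dots,0)$.*

Sequences of linear maps $\Lambda_0\to V$ form a left $\mathbb T^\circ$-module. Let $\mathcal N$ be the left $\mathbb D^\circ$-space obtained from it by extending scalars. For each word $u$, let $h_u$ be the function from words to $\mathcal N$ that sends $v$ to the class of $z\mapsto z_{uv}$. Let $\mathcal M$ be the $\mathbb D^\circ$-span of the $h_u$. Since $\dim\pi(\Lambda_0)\ge t/2$, Claim 2(b) shows that no nonzero element of $\mathbb T^\circ$ annihilates $\pi$. So $h_\varnothing\ne0$.

We show that $\dim\mathcal M\le w$. Fix words $u_1,\dots,u_{w+1}$. For $i\le\nu$, let $H^i\subseteq V^{w+1}$ be spanned by the vectors
$$(Pz_{u_1v},\dots,Pz_{u_{w+1}v}),$$
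where $z\in\Lambda_0$, $|v|\le i$, and $P$ is a product of at most $i$ cuts of order at most $i$. These spaces increase with $i$, and they have dimension at most $(w+\frac12)t$. So $\dim H^{i+1}-\dim H^i=O(t/\nu)$ for some $i$ with $\nu/2\le i<\nu$. This $H^i$ is stable. Claim 4 gives a dependence among $h_{u_1},\dots,h_{u_{w+1}}$, valid at every word $v$.

A letter $f$ acts on $\mathcal M$ by $(h\cdot f)(v)=h(fv)$. This action is $\mathbb D^\circ$-linear, and $h_u\cdot f=h_{uf}$. By the definition of $\Lambda$, it satisfies all the relations, and $h_\varnothing\cdot f=\bar fh_\varnothing$ for pinned $f$.

Let $\mathcal M_j$ be spanned by the $h_u$ in which all letters of $u$ have level at most $j$. The dimensions of $\mathcal M_0\subseteq\dots\subseteq\mathcal M_w$ lie between $1$ and $w$. So $\mathcal M_{j-1}=\mathcal M_j$ for some $j\ge1$. Choose a basis of this space that begins with $h_\varnothing$ and consists of functions $h_u$ with all letters of level below $j$. If $f$ is pinned and has level at least $j$, then (R5) gives
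$$h_u\cdot f=h_{fu}=\bar fh_u$$
on this basis. The matrices of the letters in this basis have the required properties, which proves Claim 5.

Claim 5 involves only finitely many identities, and we now fix one $\nu$ for which they hold. Thus the matrices $\phi(f)$ have entries in $\mathbb D$. We may assume that each entry is a fraction $a^{-1}b$ with $\deg a,\deg b\le D$, where $K+1\le D<p/8$. We may also assume that $K/p$ is below any prescribed constant.

**Claim 6.** *Let $f$ be a letter and $U$ a generator, both of level $0$. If $\tau$ is conjugation by $\phi(U)$, then $\Pi(\tau)\phi(f)=0$.*

We begin with an observation. Call $x\in\mathbb D$ *low* if $ax=b$ for some $a\ne0$ and $b$ of degree at most $D$. Suppose that a nonzero low $x$ is an eigenvector of conjugation by a generator. Split $a$ and $b$ according to the exponent of the partner of that generator, and compare eigencomponents. We obtain two facts.

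- The eigenvalue is $\omega^k$ for some $k$ with $|k|\le2D$.
- If the eigenvalue is $1$, then $a$ and $b$ can be chosen free of the partner, without introducing any other generator.

Let $l,l',g,g'$ be as in (R4), for the level $j$ of Claim 5. Let $\sigma$ be conjugation by $Z_l$, and put $y=X_{l'}$. Let $x$ be an entry of $\phi(g)$ and $x'$ the corresponding entry of $\phi(g')$. By Claim 5(b), $x$ commutes with pair $l'$, and
$$\sigma(x')-yx'=\Pi(y)x .$$
By the observation, $x$ lies in the skew field $\mathbb D_0$ generated by the other pairs.

Since $\sigma^p=1$ and $p$ is odd, we can write $x=\sum_{k\in\mathbb Z_p}x_k$ with $x_k\in\mathbb D_0$ and $\sigma(x_k)=\omega^kx_k$. Solving on each eigenspace gives
$$x'=\sum_k\frac{\Pi(y)}{\omega^k-y}\,x_k .$$
In particular $x'$ commutes with $y$. So $ax'=b$ for some $a\ne0$ and $b$ that are free of $Z_{l'}$ and have degree at most $D$.

The element $y$ commutes with $\mathbb D_0$ and is transcendental over it. Fix $k$, multiply $ax'=b$ by $(\omega^k-y)/\Pi(y)$, and expand in powers of $y-\omega^k$. The left side becomes $a$ times a power series with constant term $x_k$. Comparing coefficients at the lowest power that occurs in $a$, we get $a_0x_k=b_0$. Here $a_0\ne0$, and $a_0,b_0$ are $F$-linear combinations of the coefficients of $a,b$ as Laurent polynomials in $y$. So $x_k$ is low. By the observation, it vanishes unless $k$ has a representative with $|k|\le2D$.

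It follows that $\phi(g)=\sum_{|k|\le2D}X_l^kg_k$, where the matrices $g_k$ commute with $Z_l$. Put $g_k=0$ for the other integers $k$, and write $\Pi(y)=\sum_k\mu_ky^k$. Both $\phi(U)$ and $\phi(f)$ commute with pair $l$. The integers from $-2D$ to $2D+1$ are distinct modulo $p$. So the $\sigma$-eigencomponents of the first equation of (R4) give
$$\tau(g_k)-g_{k-1}=\mu_k\phi(f)\qquad\text{for all }k .$$
Apply $\tau^k$ and sum over $k$. The left side telescopes to zero, and Claim 6 follows.

By (R1), $\phi$ defines a representation of $\mathbb T$. Let $\mathbb E$ be the algebra of $w'\times w'$ matrices over $\mathbb D$ that commute with this representation. The spaces $\phi(a)\mathbb E$, for the $p^{2r}$ monomials $a$ of degree less than $p/2$, have distinct systems of eigenvalues under conjugation. So their sum is direct. Counting dimensions over $\mathbb K$ gives
$$\dim_{\mathbb K}\mathbb E\le w^2. \tag{5}$$

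**Claim 7.** *The relations* (R1)–(R3) *have a solution $f\mapsto\tilde f=\sum_aa\otimes f_a$ in $\mathbb T\otimes_F\mathbb E$, of degree at most $K$, in which the generators have their own values. If $f$ is a basic constant with value $\sum_a\bar f_aa$, then $e(f_a-\bar f_a)=0$ for every monomial $a$.*

Conjugations by the matrices $\phi(U)$ commute with each other. Let $f$ have level $0$. By Claim 6, $\phi(f)$ is a sum of joint eigenvectors whose eigenvalues are of the form $\omega^k$ with $|k|\le K$. By (R5), the eigenvalue is $1$ for generators of positive level. Hence
$$\phi(f)=\sum_a\phi(a)f_a,\qquad f_a\in\mathbb E,$$
where $a$ runs over the monomials of degree at most $K$ in the pairs $0,\dots,m$.

The homomorphism $a\otimes E\mapsto\phi(a)E$ is injective on elements of degree less than $p/2$. Every relation, evaluated at the $\tilde f$, has degree $O(K)$ and is mapped to zero. So it holds in $\mathbb T\otimes\mathbb E$.

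For a basic constant, Claim 5(c) gives $\sum_aa\,e(f_a-\bar f_a)=0$. The summands lie in distinct joint eigenspaces of the maps $v\mapsto Uv\,\phi(U)^{-1}$. So each of them is zero, and Claim 7 holds.

**Claim 8.** *The coefficients $f_a$ of all the basic letters commute with each other.*

Let $f,f'$ be basic. An element of degree less than $p$ that commutes with a pair is free of that pair. So $\tilde f,\tilde f'\in\mathbb T'\otimes\mathbb E$ by (R2). The characterization (2) remains valid after tensoring with $\mathbb E$. Thus (R3) gives
$$\theta(\tilde f\tilde f'_s)=\theta(\tilde f'_s)\,\theta(\tilde f),$$
where $\theta$ acts on the first tensor factor.

By (5) and Gaussian elimination, we can write $\tilde f'=\sum_ib_iE_i$ with at most $w^2$ terms. Here $E_i\in\mathbb E$, and the $b_i\in\mathbb T'\otimes_F\mathbb K$ have distinct leading monomials in the lexicographic order. Put
$$x_i=\sum_aa\otimes(f_aE_i-E_if_a).$$
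Since $\theta$ is injective on $\mathbb T'$ and reverses its products, the preceding identity says that
$$\sum_ix_i\,(b_i)_s=0\qquad\text{for all }s\in\{0,\dots,w^2-1\}^{2m}. \tag{6}$$

The conjugation indexed by $s$ multiplies the leading term of $b_i$ by $\chi_i(s)$, where the $\chi_i:\mathbb Z^{2m}\to F^*$ are distinct characters. Any $w^2$ or fewer distinct characters are linearly independent on this box. Indeed, among $w^2$ points, each one can be separated from the rest by a polynomial of degree less than $w^2$.

Suppose that some $x_i$ is nonzero, and take the largest leading monomial of a nonzero product $x_ib_i$. Its coefficient in (6) is a combination of the $\chi_i(s)$. The coefficients of this combination lie in $\mathbb E$, do not depend on $s$, and are not all zero. This contradicts the independence of the characters. So every $x_i$ is zero, and each $f_a$ commutes with each $E_i$. The coefficients of $\tilde f'$ lie in the $\mathbb K$-span of the $E_i$, so Claim 8 follows.

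Let $\mathbb E_0$ be the commutative $F$-algebra generated by these coefficients. The set $\{E\in\mathbb E_0:eE=0\}$ is a proper ideal. By Claim 7, it contains $f_a-\bar f_a$ for every basic constant $f$. Let $F'$ be the quotient of $\mathbb E_0$ by a maximal ideal that contains it. The images of the $\tilde f$ solve the system of the Lemma in $\mathbb T'\otimes F'$, with the correct constants. Hence the formula is satisfiable. This contradiction proves $(*)$.

Choose $\nu$ by $(*)$, and then $R$ by Claim 1. Let $\Phi$ be unsatisfiable. If the reduction stops in Step 0, then (ii) is immediate. Otherwise, every $\Gamma$ with $|\Gamma|\le|V|^w$ serves less than a fraction $|V|^{-w-1}$ of the labels. Since $|S|=|V|^w$, the probability that it serves the labels of $k$ or more points of $S$ is at most $|V|^{-k}$.

There are at most $|V|^{Qs}$ sets $\Gamma$ of size $s$. So, except with probability at most
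$$\sum_{s\ge1}|V|^{Qs}\,|V|^{-(Q+1)s}\le2/|V|,$$
each nonempty $\Gamma$ with $|\Gamma|\le|V|^w$ serves fewer than $(Q+1)|\Gamma|$ points. The same bound is trivial for larger $\Gamma$. Taking $\Gamma=\mathcal W(\mathcal A)$ and $C\ge Q+1$ proves (ii). ∎

We now deduce Theorem 1.

*Proof of Theorem 1.* Apply Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$ and with the $\delta$ of (H). Suppose that an algorithm achieves the ratio $|S|^{1-\varepsilon}$ with probability at least $2/3$, and run it on the output of the reduction.

If $\Phi$ is satisfiable, then with probability at least $2/3$ it returns a feasible solution of cost at most $|S|^{1-\varepsilon/2}$. For large $n$, this is less than $\lambda|S|/C$. If $\Phi$ is unsatisfiable, then with probability $1-o(1)$ every feasible solution costs at least $\lambda|S|/C$. We can therefore decide 3SAT with bounded error in time $2^{O(n^{1/2+\delta})}$, contrary to (H). ∎

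## 4 Concluding Remarks

### 4.1 Possible Improvements

First, our proof gives no explicit bound on $C$, because $(*)$ is proved by compactness. Planted instances [8] suggest that $C$ should be about $1/\varepsilon$. It would be interesting to obtain $C=O(1/\varepsilon)$ from a worst-case assumption.

Second, we do not prove NP-hardness. The assignment is stored in matrices with about $t^2$ entries, while the instance has size exponential in $t$. This is the source of the exponent $1/2$ in (H). Randomness is used only in Step 2, so an explicit choice of labels would give a deterministic reduction.

Finally, the cost sets have polylogarithmic size because Claim 1 uses all scalar multiples of the maps in $\mathcal L$. We leave open whether their size can be bounded in terms of $\varepsilon$ alone.

### 4.2 Conclusion

With unit weights, the greedy algorithm of Chen and Ding approximates GSCP within a factor linear in $|S|$. Under (H), no polynomial time algorithm improves this to $|S|^{1-\varepsilon}$. This holds already for singleton covering sets and polylogarithmic cost sets, with the number of sets bounded by a polynomial in $|S|$ that depends on $\varepsilon$.
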